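# Weight-bounded entailment: the greatest decidable regular generality order

Claude

*Autonomous unpublished manuscript*

**Abstract** Explanatory induction seeks hypotheses that entail the examples, but entailment is undecidable. Inverse subsumption replaces it by subsumption once an induction field is supplied, and how to choose that field has been left open. In this paper, we ask how far a decidable substitute for entailment can go. We consider *regular orders* on clausal theories without equality. These lie between subsumption and entailment, are transitive and conjunctive, have the Herbrand property, and are preserved when function symbols are replaced by linear terms. They also agree with entailment on derivations whose terms arise from the example by taking subterms and exchanging adjacent unary symbols. We prove that the decidable regular orders have a greatest element, which we call weight-bounded entailment. Every regular order not contained in it is undecidable already for one fixed example. Consequently, a single induction field, read off from the example, is complete for all decidable regular orders. We also show that weight-bounded entailment has exact finite bottom theories and computable least generalizations.

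**Keywords** Generality order · Inverse subsumption · Induction field · Least generalization · Inductive logic programming

## 1 Introduction

Given a background theory $B$ and an example $E$, explanatory induction seeks a theory $H$ such that $B\cup H$ is consistent and entails $E$ (Muggleton 1995). Entailment is undecidable even between Horn clauses (Marcinkowski and Pacholski 1992). Many systems for inductive logic programming (ILP) therefore order their hypotheses by subsumption (Plotkin 1970), which is decidable but much weaker.

Yamamoto et al. (2012) showed how to recover the lost hypotheses. Their procedure takes a finite set of ground literals, called an *induction field*, and builds a bottom theory from the corresponding tautologies. A hypothesis subsumes this bottom theory whenever the field contains the ground literals it needs. The field thus depends on the hypothesis being sought, and they left open how to provide it.

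One could fix a rule that derives the field from the example. This gives a decidable relation, but usually not an order. For instance, the T-implication of Idestam-Almquist (1995) is not transitive. A bound on term size fails in the same way.

*Example 1* Let $C_1=p(g(X,Y))$ and

$$H_1=\{q(Z),\ \ q(g(X,X))\supset p(g(X,Y))\}.$$

Regarding the variables of $C_1$ as constants, $H_1$ derives $C_1$ with terms no larger than $g(X,Y)$. In turn, $C_1$ subsumes $p(g(f(a),a))$. However, $H_1$ derives this atom only through the larger term $g(f(a),f(a))$.

Now let $H_2=H_1\cup\{q(g(Y,Y))\supset p(g(X,Y))\}$. Whatever is substituted for $X$ and $Y$, one of $g(X,X)$ and $g(Y,Y)$ is no larger than $g(X,Y)$. Hence $H_2$ derives every instance of $C_1$ within its size.

This paper asks whether there is a strongest decidable generality order. We answer the question for orders satisfying the five conditions of Sect. 2.3, which we call *regular*. The main condition is that generality survives a change of representation, such as replacing a constant by a compound term.

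The answer follows the pattern of $H_2$. We write $H\models^*E$ if, for *every* assignment of weights to function symbols, $H$ entails $E$ using only terms no heavier than the heaviest term of $E$. We prove the following.

1. The relation $\models^*$ is a regular order. It is decidable, although its definition involves infinitely many weightings.
2. A regular order containing even one pair outside $\models^*$ is undecidable.

Thus $\models^*$ is the greatest decidable regular order. This is a characterization in the spirit of Lindström (1969): the conditions do not mention weights, but decidability forces them. It also determines an induction field. For every decidable regular order, the terms built from the symbols of the example, and no larger than its own terms, are sufficient.

Section 2 gives the background. Section 3 studies $\models^*$, and Sect. 4 proves that it is greatest. Section 5 treats bottom theories, least generalizations and related work, and Sect. 6 concludes. The two longer proofs are in the appendices.

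## 2 Background

### 2.1 Preliminaries

We use first-order logic without equality, with countably infinitely many predicate and function symbols of each arity. Constants are function symbols of arity zero. A *clause* is a finite set of literals, read as a universally quantified disjunction. A *theory* is a finite set of clauses, and we identify a clause with its singleton theory. A theory is *over* a set $\Pi$ if all its predicate symbols belong to $\Pi$.

A clause $C$ *subsumes* $D$, written $C\succeq D$, if $C\theta\subseteq D$ for some substitution $\theta$. For theories, $S\succeq T$ means that each clause of $T$ is subsumed by a clause of $S$.

The *size* $|t|$ of a ground term is its number of symbol occurrences. The *terms of* a clause include all subterms. A *domain* is a set of ground terms closed under subterms. It *covers* a ground clause if it contains all terms of that clause.

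**Definition 1** (Entailment within a domain) Let $S$ be a theory and $U$ a domain. Let $S_U$ be the set of ground instances of clauses of $S$ that are covered by $U$. For a ground clause $C$ covered by $U$, we write $S\models_U C$ if $S_U\models C$.

This relation is decidable for finite $U$, and it is preserved when $U$ grows.

### 2.2 Hypothesis finding based on inverse subsumption

We recall the construction of Yamamoto et al. (2012). The minimal complement $M(F)$ of a ground theory $F$ consists of the inclusion-minimal clauses that contain the complement of a literal from each clause of $F$. The operator $\tau$ deletes tautologies.

Fix a finite set $\Pi$ of predicate symbols. A finite domain $U$ determines the induction field of all literals with predicate in $\Pi$ and arguments in $U$. Let $\mathit{Taut}(U)$ consist of the clauses $A\vee\neg A$ for the atoms of this field. For a theory $B$ and a ground clause $E$ over $\Pi$, with $E$ covered by $U$, put

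$$\mathit{Bot}_U(B,E)=\tau\bigl(M(B_U\cup\neg E\cup \mathit{Taut}(U))\bigr),$$

where $\neg E$ is a set of unit clauses. The following is their main theorem for this field, together with its converse.

**Lemma 1** *For every theory $H$ over $\Pi$, $H\succeq \mathit{Bot}_U(B,E)$ if and only if $B\cup H\models_U E$.*

*Proof of Lemma 1* A member of $\mathit{Bot}_U(B,E)$ contains exactly one of $A$ and $\neg A$ for each atom of the field. Hence it is the set $C_I$ of literals false in some interpretation $I$ of these atoms. The clause $C_I$ contains the complement of a literal of $D$ exactly when $I$ satisfies $D$. No proper subset of $C_I$ meets all the tautologies. Thus the bottom theory consists of the clauses $C_I$ for the models $I$ of $B_U\cup\neg E$. Finally, $H\succeq C_I$ exactly when $I$ falsifies a member of $H_U$. □

### 2.3 Regular orders

A *linear definition* $\varphi$ simultaneously replaces finitely many function symbols. It replaces $f(X_1,\dots,X_r)$ by a term in which each $X_i$ occurs exactly once and no other variable occurs. For example, it may replace a constant by a ground term, and $f(X)$ by $\mathit{cons}(a,X)$ or by $X$.

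An *exchange* rewrites a subterm $f(g(t))$ to $g(f(t))$, where $f$ and $g$ are unary. If lists are written with unary symbols, this swaps two neighboring elements. For a ground clause $C$, let $\mathit{cl}(C)$ be the least domain that covers $C$ and is closed under exchanges.

**Definition 2** (Regular order) A relation $\gg$ between theories is a *regular order* if it satisfies the following conditions.

- **(R1)** $S\succeq T$ implies $S\gg T$, and $S\gg T$ implies $S\models T$.
- **(R2)** The relation is transitive. If $S\gg T$ and $S\gg T'$, then $S\gg T\cup T'$.
- **(R3)** If $S\gg C$ for a ground clause $C$, then $\Gamma\gg C$ for some finite set $\Gamma$ of ground instances of clauses of $S$.
- **(R4)** If $S\gg T$, then $\varphi S\gg\varphi T$ for every linear definition $\varphi$.
- **(R5)** If $C$ is a ground clause and $S\models_{\mathit{cl}(C)}C$, then $S\gg C$.

Condition (R3) is the Herbrand property, on which the use of ground bottom theories rests. Condition (R5) asks for entailment in a finite situation where no term grows. Its subterm part is the kind of reasoning made available by flattening (Rouveirol 1994). Entailment is a regular order. Subsumption satisfies every condition except (R5).

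## 3 Weight-bounded entailment

### 3.1 Properties of balls

A *weighting* $w$ assigns a nonnegative integer to each function symbol. The weight $w(t)$ of a ground term is the sum over its symbol occurrences.

**Definition 3** (Ball) A *ball* is a set $U(w,m)=\{t\mid t\text{ is ground and }w(t)\le m\}$, where $w$ is a weighting and $m\ge0$ is an integer.

Every ball is a domain and is closed under exchanges.

**Definition 4** (Weight-bounded entailment) Let $S$ be a theory and $C$ a clause. Let $\sigma$ replace the variables of $C$ by distinct constants occurring in neither $S$ nor $C$. We write $S\models^*C$ if $S\models_U C\sigma$ for every ball $U$ covering $C\sigma$. We write $S\models^*T$ if this holds for every $C\in T$.

The choice of $\sigma$ is immaterial, since a permutation of constants permutes the balls. The next lemma lets us avoid zero weights.

**Lemma 2** *For every ball $U$ and every $N\ge0$, there is a ball $U'\subseteq U$, given by positive weights, that contains the same terms of size at most $N$.*

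*Proof of Lemma 2* Let $U=U(w,m)$. Put $w'(f)=(N+1)w(f)+1$ and $m'=(N+1)m+N$. Then $w'(t)=(N+1)w(t)+|t|$. If $w(t)>m$, this exceeds $m'$. If $w(t)\le m$ and $|t|\le N$, it does not. Take $U'=U(w',m')$. □

**Definition 5** (Small ball) Let $C$ be a ground clause with $d\ge1$ distinct function symbols and largest term size $n$. A ball covering $C$ is *small for $C$* if its terms use only symbols of $C$ and have size at most

$$R(n,d)=(n+1)^{(d+1)2^{d+1}}.$$

If $C$ has no terms, its only small ball is the empty one.

**Theorem 1** *Every ball covering a ground clause $C$ includes a ball that is small for $C$. The small balls for $C$ are finite in number and can be computed from $C$.*

*Proof* See Appendix A. □

### 3.2 Regularity and decidability

**Theorem 2** *The relation $\models^*$ is a decidable regular order.*

*Proof of Theorem 2* By Theorem 1, it suffices to test the small balls in Definition 4. Each test is a finite propositional entailment, so $\models^*$ is decidable. We verify the five conditions.

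(R1) If $D\in S$ and $D\theta\subseteq C$, then every ball covering $C\sigma$ covers $D\theta\sigma$. Hence $S\models^*C$. If $S\models^*C$, then $S\models C\sigma$, and so $S\models C$.

(R3) Let $\Gamma$ be the union of the sets $S_U$ over the small balls $U$ for $C$. Then $\Gamma$ is finite, and $\Gamma\models^*C$ by Theorem 1.

(R4) Suppose $S\models^*C$. Choose the constants of $\sigma$ to be new and not involved in $\varphi$. Let $U=U(w,m)$ cover $(\varphi C)\sigma=\varphi(C\sigma)$. Define $w'(f)$ as the total $w$-weight of the function symbols in the term replacing $f$, with $w'(f)=w(f)$ if $f$ is unchanged. By linearity, $w'(t)=w(\varphi t)$ for every ground term $t$. Hence $U'=U(w',m)$ covers $C\sigma$, and $S_{U'}\models C\sigma$. Applying $\varphi$ substitutes ground atoms for ground atoms, which preserves propositional entailment. It also maps $S_{U'}$ into $(\varphi S)_U$. Thus $\varphi S\models^*\varphi C$.

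(R2) Closure under union is immediate. For transitivity, first observe that $S\models^*D$ implies $S\models^*D\theta$ for every ground instance $D\theta$. Indeed, we have $S\models^*D\sigma$, and we can apply (R4) to the definition that replaces each new constant $X\sigma$ by $X\theta$.

Now suppose $S\models^*T$ and $T\models^*C$. Choose $\sigma$ new for $S$, $T$ and $C$, and let a ball $U$ cover $C\sigma$. By the observation, $S_U$ entails every member of $T_U$. Since $T_U\models C\sigma$, we get $S\models_U C\sigma$.

(R5) Every ball covering $C$ includes $\mathit{cl}(C)$. □

## 4 The greatest decidable regular order

### 4.1 Orders that exceed the weight bound

Fix a binary symbol $h$ and a constant $0$. A *tree* is a ground term built from these two symbols, and $\#t$ is the number of occurrences of $h$ in it. Put $c_0=0$ and $c_{j+1}=h(0,c_j)$. The following lemma shows that a regular order can pass from any tree to any larger one.

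**Lemma 3** *Let $\gg$ be a regular order and $e$ a unary predicate. Let $t_1,\dots,t_q$ and $t$ be trees with $\#t_i\le\#t$ for all $i$. Then*

$$\{e(X)\supset e(Y),\ \ e(t_1)\vee\dots\vee e(t_q)\}\gg e(t).$$

*Proof of Lemma 3* For trees $s$ and $s'$, write $s\leadsto s'$ if, for every ground clause $D$,

$$\{e(X)\supset e(Y),\ \ e(s)\vee D\}\gg e(s')\vee D.$$

This relation is transitive by (R1) and (R2). By (R5), it holds when $s$ is a subterm of $s'$.

Given $D$, take new unary symbols $k,f,g$ and a new constant $a$. By (R5), the displayed relation holds between $k(f(g(a)))$ and $k(g(f(a)))$, in both directions. For trees $s_1,s_2,s_3$, apply the linear definition

$$f(X):=h(X,s_3),\qquad g(X):=h(s_1,X),\qquad a:=s_2,$$

with $k(X)$ replaced by any term over $h$ and $0$ containing $X$ once. By (R4), $\leadsto$ holds in both directions for each rotation of a subterm $h(h(s_1,s_2),s_3)$ to $h(s_1,h(s_2,s_3))$.

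Rotations transform every tree $s$ into $c_{\#s}$. Therefore

$$t_i\leadsto c_{\#t_i}\leadsto c_{\#t}\leadsto t.$$

We can now replace the literals $e(t_i)$ by $e(t)$ one at a time. □

A pair outside $\models^*$ makes essential use of terms that are heavier than its conclusion. Linear definitions turn this one pair into infinitely many steps, each leading from a larger tree to a smaller one. By transitivity, a derivation with arbitrarily large terms can then be brought back to a fixed example. The next theorem makes this precise. We write $P\vee E$ for the theory obtained by adding an atom $E$ to every clause of $P$.

**Theorem 3** *Let $\gg$ be a regular order. Suppose that $S\gg T$ holds and $S\models^*T$ does not. Then there are a theory $K$ and a ground atom $E$, with $K\not\models E$, that have the following property. For every theory $P$ whose function symbols are among $h$ and $0$ and whose predicates do not occur in $K$,*

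$$K\cup(P\vee E)\gg E\quad\text{if and only if}\quad P\text{ is unsatisfiable}.$$

*If $S$ is consistent, then all the theories $K\cup(P\vee E)$ are consistent.*

*Proof* See Appendix B. □

### 4.2 Complete induction fields

For a ground clause $E$, let $U(E)$ consist of the ground terms that use only symbols of $E$ and are no larger than its largest term. If $E$ has no terms, $U(E)$ is empty.

**Definition 6** (Complete domain) A finite domain $U$ covering $E$ is *complete for $\gg$ at $(E,\Pi)$* if $S\gg E$ implies $S\models_U E$ for all theories $S$ over $\Pi$.

By Lemma 1, inverse subsumption with the field of a complete domain finds every $H$ over $\Pi$ such that $B\cup H\gg E$.

**Main Theorem** *Weight-bounded entailment is the greatest decidable regular order. Moreover, the following are equivalent for any regular order $\gg$.*

1. *The order $\gg$ is contained in $\models^*$.*
2. *For every ground clause $E$ and finite $\Pi$, the domain $U(E)$ is complete for $\gg$ at $(E,\Pi)$.*
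3. *For every ground clause $E$ and finite $\Pi$, some finite domain is complete for $\gg$ at $(E,\Pi)$.*

*If they fail, there is a ground atom $E$ such that the halting problem reduces to $\{S\mid S\gg E\}$.*

*Proof of Main Theorem* Let $n$ be the largest term size in $E$, or zero if there are no terms. Give weight $1$ to the symbols of $E$ and weight $n+1$ to all others. Then $U(E)=U(w,n)$ is a ball, so 1 implies 2. Clearly 2 implies 3.

Suppose that 1 fails, and take $K$ and $E$ from Theorem 3. For a new predicate $r$, put $P_j=\{r(c_j),\neg r(c_j)\}$ and $S_j=K\cup(P_j\vee E)$. All $S_j$ are over one finite set $\Pi$, and $S_j\gg E$. A finite domain $U$ omits some $c_j$. Then $(S_j)_U=K_U$, which does not entail $E$. Hence 3 fails.

Halting is undecidable for two-counter machines (Minsky 1967). Represent each state by a new binary predicate and the counter value $j$ by $c_j$. Let $P$ contain the initial configuration as a fact, the transitions as implications, and the negation of the halting state. Then $P$ is unsatisfiable exactly when the machine halts, and Theorem 3 gives the reduction.

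Thus every decidable regular order is contained in $\models^*$, which is itself such an order by Theorem 2. □

Induction considers only consistent theories. The result survives this restriction.

**Corollary 1** *Let $\gg$ be a regular order that can be decided whenever its left argument is consistent. Let $B$, $H$ and the ground clause $E$ be over $\Pi$. If $B\cup H$ is consistent and $B\cup H\gg E$, then $B\cup H\models^*E$ and*

$$H\succeq \mathit{Bot}_{U(E)}(B,E).$$

*Proof of Corollary 1* If $B\cup H\models^*E$ failed, the reduction above would produce only consistent theories, by Theorem 3. The halting problem would then be decidable. The last claim follows from Lemma 1, since $U(E)$ is a ball. □

### 4.3 Examples

*Example 2* In Example 1, $H_2\models^*C_1$ holds. In contrast, $H_1\models^*C_1$ fails, as we see by giving the constant for $X$ a greater weight than the constant for $Y$.

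*Example 3* A ball that contains $t$ also contains every term whose symbols, counted with multiplicity, occur in $t$. Hence derivations may rearrange data freely. For instance, the usual insertion sort program, with facts ordering $a,b,c$, derives $\mathit{sort}([b,c,a],[a,b,c])$ under $\models^*$. The intermediate list $[a,c]$ is available although it is not a subterm of the example.

*Example 4* Suppose that $C$ has at least one term, and that each term of $S$ is a variable or a constant of $C$. Then $S\models^*C$ if and only if $S\models C$. Indeed, suppose a model of $S_U$ falsifies $C\sigma$. Extend it by treating every ground term outside $U$ as one fixed member of $U$. The result satisfies $S$ and falsifies $C\sigma$.

A constant that occurs only in the background theory is not available in every ball. It becomes available if the example mentions it, for instance in an additional body literal.

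## 5 Further topics and related work

### 5.1 Exact bottom theories and least generalizations

The field of $U(E)$ is complete, but it may also admit hypotheses outside $\models^*$. An exact reduction to subsumption uses all the small balls. Put

$$\mathit{Bot}^*(B,E)=\bigcup_{U\text{ small for }E}\mathit{Bot}_U(B,E).$$

**Corollary 2** *Let $B$ and the ground clause $E$ be over a finite set $\Pi$. The theory $\mathit{Bot}^*(B,E)$ is finite and computable. For every $H$ over $\Pi$, $B\cup H\models^*E$ if and only if $H\succeq \mathit{Bot}^*(B,E)$.*

*Proof of Corollary 2* Combine Lemma 1 with Theorem 1. □

**Corollary 3** *For any clauses $C_1,\dots,C_k$, one can compute a clause $L$ such that $L\models^*C_i$ for all $i$, and $D\models^*L$ for every clause $D$ with the same property.*

*Proof of Corollary 3* Tautologies can be discarded. If no clause remains, take a tautology for $L$. Otherwise, let $\Pi$ consist of the predicates of the remaining clauses. By Gottlob (1987), if $D$ entails a non-tautological clause $C$, then the positive and negative parts of $D$ subsume those of $C$. Hence every common generalization is over $\Pi$.

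Let $T_i$ be $\mathit{Bot}^*(\emptyset,C_i\sigma)$ with the new constants changed back into variables. It is nonempty and does not depend on the choice of $\sigma$. By Corollary 2, a clause $D$ over $\Pi$ satisfies $D\models^*C_i$ exactly when $D\succeq T_i$. Every finite nonempty set of clauses has a computable least generalization under subsumption (Plotkin 1970). Let $L$ be that of $\bigcup_iT_i$. Then $L\models^*C_i$ for all $i$, and every common generalization subsumes $L$. □

### 5.2 The cost of the reduction

The bound $R(n,d)$ is doubly exponential in $d$. This growth cannot be avoided.

**Theorem 4** *For every $d\ge1$ there is a ground atom $E=p(t)$ with $|t|=d+2$ that has the following property. Suppose a theory $T$ satisfies $H\succeq T\Leftrightarrow H\models^*E$ for all $H$ over the unary predicates $p$ and $q$. Then $T$ contains a term of size greater than $2^{2^{d-1}}$.*

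*Proof of Theorem 4* Take the sequence of Sylvester (1880), given by $s_1=2$ and $s_{i+1}=s_1\cdots s_i+1$. Put $N=s_1\cdots s_d$. Induction on $d$ gives $N\ge2^{2^{d-1}}$ and

$$\frac1{s_1}+\dots+\frac1{s_d}+\frac1N=1.$$

Let $t=f_1(\cdots f_d(g(a))\cdots)$ and

$$H=\{q(X)\}\cup\{q(f_i^{s_i}(a))\supset E\mid 1\le i\le d\},\qquad H'=H\cup\{q(g^N(a))\supset E\}.$$

For a weighting $w$, put $W=\sum_iw(f_i)+w(g)$. If all of $s_iw(f_i)$ and $Nw(g)$ exceeded $W$, the identity would give $W>W$. Hence every ball containing $t$ contains some $f_i^{s_i}(a)$ or $g^N(a)$. Thus $H'\models^*E$.

Now take $w(f_i)=N/s_i$ and $w(g)=w(a)=0$. Then $w(t)=N-1$, while each $f_i^{s_i}(a)$ has weight $N$. Thus $H\models^*E$ fails. Some clause of $T$ must therefore be subsumed by the additional clause of $H'$, and it contains $g^N(a)$. □

When the number of symbols is fixed, the order costs no more than function-free entailment.

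**Corollary 4** *Fix $d\ge2$. Deciding $S\models^*E$ for ground clauses $E$ with at most $d$ distinct function symbols is coNEXPTIME-complete.*

*Proof of Corollary 4* Now $R(n,d)$ is polynomial in $n$, so small balls have at most exponential size. To refute $S\models^*E$, guess a small ball $U$ and verify it by the linear system of Appendix A. Then guess a model of $S_U\cup\neg E$.

Satisfiability of function-free clausal theories is NEXPTIME-hard (Lewis 1980). Given such a theory $P$, replace its constants by distinct terms among $c_0,\dots,c_k$, obtaining $S$. Let $E=e(c_k)$ for a new predicate $e$. If $P$ is unsatisfiable, so are the instances of $S$ over $c_0,\dots,c_k$, and $S\models^*E$. If $P$ is satisfiable, a model of these instances extends to a model of $S$ as in Example 4. Then $S\not\models E$. □

### 5.3 The role of linearity

One might ask for invariance under more definitions than (R4) allows.

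**Corollary 5** *No decidable regular order is preserved by the erasing definition $f(X,Y):=X$. None is preserved by the duplicating definition $f(X):=h(X,X)$.*

*Proof of Corollary 5* By (R5), a regular order satisfies $\{q(s),\ q(s)\supset p(t)\}\gg p(t)$ when $(s,t)$ is $(b,f(a,b))$ or $(f(g(a)),g(f(a)))$. The respective definitions turn these pairs into $(b,a)$ and $(h(g(a),g(a)),\,g(h(a,a)))$. In both cases, some ball contains the second term and omits the first. The resulting pair lies outside $\models^*$, and the Main Theorem applies. □

### 5.4 Comparison with earlier work

The closest work is that of Idestam-Almquist (1995). His T-implication restricts instantiation to a finite term set, reduces to subsumption by expanding a clause, and has least generalizations relative to that set. It is not transitive. Weight-bounded entailment has corresponding properties, is transitive, and needs no term set as a parameter.

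The method of Corollary 3, which takes a least generalization of saturated clauses, comes from Muggleton and Page (1994). Nienhuys-Cheng and de Wolf (1996) proved that least generalizations under entailment exist when one input clause is function-free and non-tautological. Corollary 3 allows arbitrary function symbols, but concerns $\models^*$.

Toth (2014) proved that Imparo is complete by inverse subsumption for definite programs. There the connected theory is chosen separately for each hypothesis. Corollary 1 gives one bottom theory for all the hypotheses it covers.

Restricting derivations to subterms goes back to the local inference relations of McAllester (1993). Basin and Ganzinger (2001) studied locality with respect to a given term ordering, and symbol weights are familiar from Knuth and Bendix (1970). The work on locality asks when a restriction is complete for a particular theory. Our question is which restriction decidability forces on a generality order.

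The estimate in Appendix A adapts the classical argument that bounds the denominators of Egyptian fractions (see Curtiss 1922). Similar bounds occur for lattice polytopes (Hensley 1983).

## 6 Conclusion and future work

We have shown that the decidable regular orders have a greatest element. This order reduces exactly to subsumption and has computable least generalizations. A regular order admits finite complete induction fields precisely when it lies below this element. In that case, the terms of $U(E)$ already suffice.

Some questions remain. Our undecidability proof uses hypotheses with several clauses, so it does not classify orders restricted to single clauses. We use exchanges only in Lemma 3, and we do not know whether they can be dropped from (R5). We have also not determined the complexity of $\models^*$ when the example has unboundedly many symbols. Finally, an implementation should generate the bottom theory lazily, since even $U(E)$ can be exponentially large.

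## Appendix A: Proof of Theorem 1

The case without terms is trivial. Let $C$, $d$ and $n$ be as in Definition 5. A term built from the symbols of $C$ has a *count vector* $v\in\mathbb N^d$, whose coordinate sum $|v|$ is its size. Let $\mathcal X$ be the set of count vectors of the terms of $C$.

For a finite set $A\subseteq\mathbb N^d\setminus\{0\}$, let $\rho(A)$ be the optimum of the linear program

$$\text{minimize } z\quad\text{subject to}\quad y\ge0,\qquad y\cdot x\le z\ \ (x\in\mathcal X),\qquad y\cdot v\ge1\ \ (v\in A).$$

By duality, $\rho(A)$ is the maximum of $\sum_v\lambda_v$ over $\lambda\ge0$ such that $\sum_v\lambda_vv\le\bar x$ for some $\bar x$ in the convex hull of $\mathcal X$. Put

$$Q_0=(n+1)^{d+1},\qquad R=R(n,d)=Q_0^{\,2^{d+1}},\qquad \eta=dn/R.$$

Note that $Q_0\ge2dn$.

**Lemma 4** *If $\rho(A)<1$, then $\rho(A)\le1-\eta$.*

*Proof of Lemma 4* Fix an optimal $\bar x$. The remaining program for $\lambda$ has $d$ constraints besides nonnegativity. It therefore has an optimal solution with $r\le d$ positive entries $\lambda_1\ge\dots\ge\lambda_r$. Let $v_1,\dots,v_r$ be the corresponding vectors. Since $|\bar x|\le n$, we have $\lambda_i|v_i|\le n$.

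For $0\le j\le r$, put $A_j=\{v_1,\dots,v_j\}$ and $Q_j=Q_0|v_1|\cdots|v_j|$. The value $\rho(A_j)$ is attained at a vertex, which is determined by $d+1$ independent constraints. By Cramer's rule, its denominator is at most the absolute value of their determinant. This is at most the product of the $\ell_1$-norms of the rows, and hence at most $Q_j$. Since $\rho(A_j)\le\rho(A)<1$, duality gives

$$\lambda_1+\dots+\lambda_j\le\rho(A_j)\le1-1/Q_j.\tag{1}$$

Suppose that $\rho(A)>1-\eta$. We prove by induction that

$$2dnQ_j\le Q_0^{\,2^{j+1}}\qquad(0\le j\le r).\tag{2}$$

This holds for $j=0$. Whenever (2) holds, we also have $\eta\le1/(2Q_j)$. For $j<r$, (1) then yields

$$\lambda_{j+1}+\dots+\lambda_r>1/Q_j-\eta\ge1/(2Q_j).$$

Hence $\lambda_{j+1}\ge1/(2dQ_j)$, and so $|v_{j+1}|\le2dnQ_j$. It follows that $2dnQ_{j+1}\le(2dnQ_j)^2$, which proves (2).

Taking $j=r$ in (1) and (2), we obtain $\rho(A)\le1-1/Q_r\le1-2\eta$. This is a contradiction. □

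*Proof of Theorem 1* Let $U(w,m)$ cover $C$. By Lemma 2 with $N=n$, we may assume that $w$ is positive. Regard its restriction to the symbols of $C$ as a vector, and put

$$V=\{v\in\mathbb N^d\mid w\cdot v>m\}.$$

Let $A$ be the set of coordinatewise minimal members of $V$. It is finite, since each coordinate of such a member is at most $m+1$. The vector $w/(m+1)$ shows that $\rho(A)<1$.

Take a rational optimal solution $y$, and obtain $y'$ by adding $\eta/n$ to each coordinate. By Lemma 4,

$$y'\cdot x\le1\quad(x\in\mathcal X),\qquad y'\cdot v>1\quad(v\in V).$$

Let $U'$ consist of the terms built from the symbols of $C$ whose count vectors satisfy $y'\cdot v\le1$. It is a ball: clear denominators, and give every other symbol a weight above the resulting bound. The two inequalities show that $U'$ covers $C$ and is included in $U(w,m)$. Its terms have size at most $n/\eta\le R$. Hence $U'$ is small for $C$.

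To compute the small balls, list the finitely many domains $U$ that cover $C$ and satisfy the restrictions on symbols and size. Call $f(t_1,\dots,t_k)$ a *boundary term* if $f$ occurs in $C$, all $t_i$ belong to $U$, and the term itself does not. Every term outside $U$ built from the symbols of $C$ has a boundary subterm. Hence $U$ is a ball exactly when the finite system

$$w\ge0,\qquad w(t)\le m\ \ (t\in U),\qquad w(t)\ge m+1\ \ (t\text{ a boundary term})$$

has a rational solution. Such a solution can be scaled to an integer one, and its existence is decided by linear programming. □

## Appendix B: Proof of Theorem 3

Choose a clause of $T$ for which $\models^*$ fails. Replace its variables by new constants, obtaining a ground clause $C$. By (R1) and (R2), $S\gg C$. By (R3), $\Gamma\gg C$ for a finite set $\Gamma$ of ground instances of clauses of $S$. There is a ball $U(w,m)$ covering $C$ within which $S$, and hence $\Gamma$, does not entail $C$. By Lemma 2, we may assume that $w$ is positive without changing which terms of $\Gamma$ and $C$ lie in the ball.

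Call a term *light* if its weight is at most $m$, and *heavy* otherwise. A clause is light if all its terms are light, and heavy otherwise. Then $C$ is light, and some interpretation $I$ falsifies $C$ and satisfies every light clause of $\Gamma$.

**The definitions.** Let $f_1,\dots,f_s$ be the function symbols of $\Gamma$ and $C$. Choose $n_0\ge m$ such that $n_0\ge1+i+r$ whenever $f_i$ has arity $r$. For $n\ge n_0$, let $\varphi_n$ be the linear definition

$$f_i(X_1,\dots,X_r):=h\bigl(c_i,\ h(X_1,\dots h(X_r,c_\ell)\dots)\bigr),\qquad \ell=nw(f_i)-1-i-r.$$

For a constant, the right side is $h(c_i,c_\ell)$. We call $c_i$ the *tag* and $c_\ell$ the *padding*. For each term $t$ of $\Gamma$ and $C$, the image $\varphi_nt$ is a tree with $\#\varphi_nt=nw(t)$. Since $n\ge m$,

$$\#\varphi_nt\le nm\ \text{ if $t$ is light},\qquad \#\varphi_nt\ge(n+1)m\ \text{ if $t$ is heavy}.\tag{3}$$

The *template* $\hat t$ is formed like $\varphi_nt$, with a new variable in place of each occurrence of padding. It does not depend on $n$, and every $\varphi_nt$ is an instance of it. We define templates of literals and clauses in the same way.

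Distinct ground terms have templates with no common instance. Indeed, different root symbols give different tags, and for equal root symbols the claim follows by induction on the arguments. Hence any interpretation $J$ of the atoms of $\Gamma$ and $C$ induces a Herbrand interpretation $\hat J$ that gives every ground instance of $\hat A$ the value of $A$ in $J$.

**The theory.** Let $e$ be a new unary predicate. Put $E_n=e(c_{nm})$ and $E=E_{n_0}$. The theory $K$ consists of the following clauses, where $X$ and $Y$ are new variables:

- (a) $e(X)\supset e(Y)$;
- (b) $\hat D$, for each light $D\in\Gamma$;
- (c) $e(X)\supset\hat D$, for each heavy $D\in\Gamma$;
- (d) $\hat L\supset E$, for each literal $L\in C$.

**Lemma 5** *For every $n\ge n_0$, $K\cup\{E_{n+1}\}\gg E_n$.*

*Proof of Lemma 5* Put $K'=K\cup\{E_{n+1}\}$. We use (R1) and (R2) throughout.

We first show that $K'\gg\varphi_nD$ for every $D\in\Gamma$. If $D$ is light, its clause (b) subsumes $\varphi_nD$. Otherwise, let $t$ be a heavy term of $D$. By (3) and Lemma 3, $K'\gg e(\varphi_nt)$. The clause $e(\varphi_nt)\supset\varphi_nD$ is an instance of (c), and all its terms occur in $\varphi_nD$. Hence (R5) gives $K\cup\{e(\varphi_nt)\}\gg\varphi_nD$.

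Thus $K'\gg\varphi_n\Gamma$. By (R4), $\varphi_n\Gamma\gg\varphi_nC$, and so $K'\gg\varphi_nC$.

Let $C'$ consist of $E$ and the atoms $e(\varphi_nt)$ for the terms $t$ of $C$. The clause $\varphi_nC$ and the instances $\varphi_nL\supset E$ of (d) entail $E$. All their terms occur in $C'$, so (R5) gives $K'\gg C'$. By (3), each argument in $C'$ has at most $nm$ occurrences of $h$. Lemma 3 now gives $K'\gg E_n$. □

*Proof of Theorem 3* Let $P$ be as in the statement, and put $S_P=K\cup(P\vee E)$.

Suppose that $P$ is unsatisfiable. By Herbrand's theorem, it has a finite unsatisfiable set of ground instances whose terms are trees $t_1,\dots,t_q$. By (R5),

$$S_P\gg E\vee e(t_1)\vee\dots\vee e(t_q).$$

We may assume $m\ge1$, since Lemma 2 can be applied with $N\ge1$. Lemma 3 therefore gives $S_P\gg E_n$ for sufficiently large $n$. Applying Lemma 5 repeatedly, we obtain $S_P\gg E_{n_0}=E$.

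Suppose that $P$ is satisfiable. Interpret the predicates of $\Gamma$ and $C$ by $\hat I$, make $e$ false everywhere, and interpret the predicates of $P$ by a Herbrand model of $P$. Clauses (a) and (c) hold because $e$ is false. Clauses (b) hold because $I$ satisfies the light clauses, and clauses (d) hold because $I$ falsifies $C$. This is a model of $S_P$ in which $E$ is false. By (R1), $S_P\gg E$ fails. Taking $P=\emptyset$ also shows that $K\not\models E$.

Finally, suppose that $S$ is consistent. Then $\Gamma$ has a model $J$. The interpretation $\hat J$, with $e$ true everywhere, satisfies (a)–(d) and every clause of $P\vee E$. Hence $S_P$ is consistent. □
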